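# Sharp Stability of a Gaussian Portfolio Program with Stochastic Semidefinite Constraints: The Exponent 7/20

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Xu and Zhang proposed a portfolio model in which the assets are split into groups and a semidefinite constraint limits the second moment matrix of the group returns. We ask how sample average approximation (SAA) treats this constraint when the number $p$ of groups is large. We assume Gaussian returns with a sector structure and one budget per group. The risk limit is a multiple of the least attainable covariance matrix, and we minimize the multiple. Let $N$ be the sample size and $k+1$ the average group size, with $p\to\infty$, $k\gg\log p$ and $N$ in an explicit polynomial range. If $k\ll\sqrt{pN}$, $p\ll N$, and the groups have comparable sizes and a uniformly positive definite correlation matrix, then the error of the SAA solutions is asymptotic to an explicit constant times $k^{1/5}p^{3/20}N^{-7/20}$. For independent groups of equal size and $p\ll N$, SAA switches from overstating to understating the average risk of its solution at $k\sim\frac{2}{3\pi}\sqrt{pN}$. For such groups with $p$ and $k$ proportional to $N$, we find the risk level at which the sampled system becomes feasible, and the level at which it first contains a truly feasible portfolio.

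**Key words.** Stochastic semidefinite constraints, quantitative stability, sample average approximation, Marchenko–Pastur law, Gaussian comparison

**AMS Subject Classifications.** 90C15, 90C22, 90C31, 60B20.

## 1 Introduction

Let $\xi=(\xi_1,\dots,\xi_p)$ be a random vector with distribution $P$, where $\xi_j\in\mathbb R^{k_j+1}$ collects the returns of the $j$th group of assets. Let $\mathcal Y=\{y=(y_1,\dots,y_p):\mathbf 1^Ty_j=1\text{ for all }j\}$, and let $g(y,\xi)=(y_j^T\xi_j)_{j\le p}$ be the vector of group returns. For a probability measure $Q$ and a risk level $t$, we consider the set $\Gamma_Q(t)$ of all $y\in\mathcal Y$ such that

$$
\begin{aligned}
&(\mathbb E_Q[g(y,\xi)]-\mu)^T\Phi^{-1}(\mathbb E_Q[g(y,\xi)]-\mu)\le\gamma t,\\
&\mathbb E_Q\big[(g(y,\xi)-\mu)(g(y,\xi)-\mu)^T\big]\preceq t\Phi .
\end{aligned}\tag{1.1}
$$

Here $\gamma>0$ is fixed. The vector $\mu$ and the matrix $\Phi$ are the mean and covariance of $g(y^*,\xi)$ under $P$, where $y_j^*$ is the minimum variance portfolio of group $j$. System (1.1) is the stochastic semidefinite system of Zhang, Xu and Zhang [17, Section 5.1], with their covariance limit set to $t\Phi$. We study the least feasible level and the portfolios that attain it:

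$$
\vartheta(Q):=\min\{t:\Gamma_Q(t)\ne\emptyset\},\qquad S(Q):=\Gamma_Q(\vartheta(Q)).\tag{1.2}
$$

In the Gaussian sector model of Section 2.2, the true problem is well behaved. One has $\vartheta(P)=1$ and $S(P)=\{y^*\}$, and the Slater condition holds for every $t>1$. We measure the error of a portfolio by its average excess risk

$$
\mathcal E(y):=\frac1p\operatorname{tr}\big(\Phi^{-1}\operatorname{Cov}_P(g(y,\xi))\big)-1,
$$

which is the square of a Euclidean norm of $y-y^*$.

Let $P_N$ be the empirical measure of $N$ independent samples. The stability theory of [17] gives Hölder estimates of order at most $1/2$ in a pseudometric, with unspecified constants. For $P_N$ such estimates yield at best the rate $N^{-1/4}$. Regular problems of fixed dimension have the rate $N^{-1/2}$ [12], and consistency is known for very general conic constraints [8]. These results do not describe the effect of the feature that is new in (1.1), the number of groups.

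Two effects compete as this number grows. Sampling inflates the largest eigenvalue of the second moment matrix, which tightens the constraint. The optimizer can fit the sample, which loosens it. We ask which effect wins, and what the competition does to the solution.

Each effect is understood in isolation. If every group has one asset, the sampled matrix constraint requires a level close to $(1+\sqrt{p/N})^2$, the Marchenko–Pastur edge. For a single group of $k+1$ Gaussian assets, the optimized sample variance is deflated by about $1-k/N$ and the true variance is inflated by the reciprocal; see El Karoui [6, 7] and Varga-Haszonits, Caccioli and Kondor [15]. These are the closest earlier results that we know. They treat one quadratic risk, whereas (1.2) is an eigenvalue minimization that couples all groups.

Our method rests on Gordon's inequality [9], used in both directions through convex duality as in Stojnic [13] and Thrampoulidis, Oymak and Hassibi [14]. Bandeira and Maillard [3] applied this approach to a random semidefinite feasibility problem. Versions for independent blocks are due to Dhifallah and Lu [5] and Akhtiamov et al. [1]. We need a variant for a growing number of blocks that resolves quantities tending to zero.

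An exponent $2/5$ below comes from the square root edge of the spectrum. The same mechanism underlies the prediction of Hastings [10] and Aspelmeier and Moore [2] for the rank of the solution to a random semidefinite program with unit diagonal; see [11] for recent work on such programs. There the randomness is in the objective, while here it is in the constraint.

Let $k$ be the average of the $k_j$. Our results hold for the Gaussian sector model, as $p\to\infty$ with $k\gg\log p$, for sample sizes $N$ that are polynomial in $p$ and satisfy $\max(p,k)/(1-\epsilon)\le N\le k^2p^{7/3-\epsilon}$. If $\gamma<1$, we also require $p\ll N$ or $k\ge\epsilon N$.

- We determine $\vartheta(P_N)$ and the error of every SAA solution from one scalar equation (Theorem 4.1). This covers independent groups of equal size. When $k\ll\sqrt{pN}$, it also covers groups of comparable sizes with a uniformly positive definite correlation matrix.
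- In the latter regime $\sqrt{\mathcal E}$ has exact order $k^{1/5}p^{3/20}N^{-7/20}$ (Corollary 5.1). The constant depends neither on the correlations nor on the distribution of the group sizes.
- For independent groups of equal size, we locate the point at which the familiar underestimation of risk changes sign (Corollary 5.2). When $p$ and $k$ are also proportional to $N$, we determine when $\Gamma_{P_N}(t)$ is empty and when it is nonempty but disjoint from $\Gamma_P(t)$ (Corollary 5.3).

Section 2 sets up the model and the tools. Section 3 proves the existence of good solutions to the sampled system. Section 4 gives the matching lower bound and the main theorem, and Section 5 draws the consequences.

## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_*$ for the nuclear norm and $\langle\cdot,\cdot\rangle$ for the trace inner product. Put

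$$
k=\frac1p\sum_jk_j,\quad c=\frac pN,\quad \kappa=\frac kN,\quad\kappa_j=\frac{k_j}N,\quad \ell=2\sqrt{\frac{\log p}{N}} .
$$

Let $e=N^{-1/2}\mathbf 1\in\mathbb R^N$ and $J=I-ee^T$. On $N\times p$ matrices we use the norm

$$
\|M\|_\gamma:=\max\{\|M\|,\ \gamma^{-1/2}|M^Te|\}.
$$

A scalar, vector or matrix is *normalized Gaussian* if its entries are independent $\mathcal N(0,1/N)$ variables.

Limits are taken along a sequence of problems with $p\to\infty$, and "w.h.p." means with probability tending to one. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ do not change along the sequence.

We shall use a standard bound [16, Corollary 5.35]. For $d\le n$, the singular values of an $n\times d$ normalized Gaussian matrix lie within $\sqrt{d/N}+\ell$ of $\sqrt{n/N}$ with probability at least $1-2p^{-2}$.

### 2.2 The model and its normal form

**Assumption 2.1** *The returns are $\xi_j=\zeta_j\mathbf 1+\xi_j'$, where $\zeta=(\zeta_1,\dots,\zeta_p),\xi'_1,\dots,\xi'_p$ are independent Gaussian vectors. Their means and covariance matrices are arbitrary, subject to $\operatorname{Cov}(\xi_j')\succ0$.*

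**Assumption 2.2** *There is a fixed $\epsilon\in(0,1)$ for which the following hold.*

*(a) $k/\log p\to\infty$, $\ \max(p,k)\le(1-\epsilon)N$, and $N\le\min\{p^{1/\epsilon},\,k^2p^{7/3-\epsilon}\}$.*

*(b) The sequence belongs to one of two cases.*

- *Balanced case: $\Phi$ is diagonal and $k_j=k$ for all $j$.*
- *Edge case: $k=o(\sqrt{pN})$, $\ \epsilon k\le k_j\le k/\epsilon$ for all $j$, and $\Phi\succeq\epsilon\operatorname{diag}\Phi$.*

*(c) $\gamma\ge1$, or $p=o(N)$, or $k\ge\epsilon N$.*

Part (c) is used only for the first constraint in (1.1). We set $\eta=1$ in the balanced case and $\eta=\sqrt\epsilon$ in the edge case, so that $\Phi\succeq\eta^2\operatorname{diag}\Phi$ in both. Note that $\ell=o(\min_j\sqrt{\kappa_j})$. Both assumptions remain in force unless we say otherwise.

**Lemma 2.1** *There are affine coordinates $u=(u_1,\dots,u_p)$ on $\mathcal Y$, with $u_j\in\mathbb R^{k_j}$ and origin $y^*$, a basis of unit vectors $f_j\in\mathbb R^p$, and vectors $b_j\in\mathbb R^{k_j}$ with the following properties.*

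*(i) The vector $\Phi^{-1/2}(g(y,\xi)-\mu)$ has mean $\sum_j(b_j^Tu_j)f_j$ and covariance $I+\sum_j|u_j|^2f_jf_j^T$. In particular, $\mathcal E(y)=\frac1p\sum_j|u_j|^2$.*

*(ii) $y\in\Gamma_{P_N}(t)$ if and only if $\|M(u)\|_\gamma^2\le t$, where*

$$
M(u)=Z_0+\sum_j\big(A_ju_j+(b_j^Tu_j)e\big)f_j^T
$$

*and $Z_0\in\mathbb R^{N\times p}$, $A_j\in\mathbb R^{N\times k_j}$ are independent and normalized Gaussian.*

*(iii) $\eta^2\sum_jf_jf_j^T\preceq I$, and the dual basis satisfies $|f_j^*|\le1/\eta$. In the balanced case the $f_j$ are the coordinate vectors.*

Part (i) gives the properties of the true problem stated in the introduction. The proofs of Lemmas 2.1–2.3 are in the appendix.

### 2.3 A scalar equation and spectral truncation

Let $s_\pm=1\pm\sqrt c$. The Marchenko–Pastur law for singular values is

$$
\nu(ds)=\frac{\sqrt{(s_+^2-s^2)(s^2-s_-^2)}}{\pi cs}\,ds,\qquad s_-\le s\le s_+ .
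$$

Put $m_i(\theta)=\int(s-\theta)_+^i\,d\nu$ for $i=1,2$. The function $m_2(\theta)+\theta m_1(\theta)$ decreases strictly from $1$ to $0$ on $[0,s_+]$. Hence there is a unique $\theta_*$ with

$$
m_2(\theta_*)+\theta_*m_1(\theta_*)=\int s\,(s-\theta_*)_+\,d\nu=\kappa .\tag{2.1}
$$

For $\theta\in[\theta_*,s_+)$ define

$$
r(\theta)=\Big(\frac{m_2(\theta)}{\kappa-m_2(\theta)}\Big)^{1/2},\qquad T(\theta)=\theta^2\big(1+r(\theta)^2\big),\tag{2.2}
$$

and let

$$
r_*=r(\theta_*),\qquad t_*=T(\theta_*),\qquad\delta=s_+-\theta_* .
$$

We call a deterministic sequence $\theta\in[\theta_*,s_+)$ *admissible* if $s_+-\theta\asymp\delta$.

**Lemma 2.2** *One has $\theta_*\ge\epsilon$ and*

$$
\kappa\asymp\delta\min\{1,\delta/\sqrt c\}^{3/2},\qquad\delta\gtrsim\sqrt c\,p^{-2/3+\epsilon/5},\qquad p\kappa/\delta\gtrsim p^{3\epsilon/10}.\tag{2.3}
$$

*In particular $\kappa\lesssim\delta$, and $\delta=o(\sqrt c)$ when $k=o(\sqrt{pN})$. For admissible $\theta$,*

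$$
m_1(\theta)\asymp\kappa,\qquad m_2(\theta)\asymp\kappa\delta,\qquad r(\theta)^2\asymp\delta .
$$

Let $Z=\sum_ls_lo_lv_l^T$, with $s_1\ge\dots\ge s_p$, be the singular value decomposition of an $N\times p$ normalized Gaussian matrix. Put

$$
Z_\theta=\sum_l(s_l-\theta)_+o_lv_l^T,\qquad\hat m_i=\frac1p\sum_l(s_l-\theta)_+^i .
$$

Then $\|Z-Z_\theta\|\le\theta$ and $\|Z_\theta\|_*=p\hat m_1$. Define $\bar s_l\in[s_-,s_+]$ by $\nu([\bar s_l,s_+])=l/p$.

**Lemma 2.3** *Let $\theta$ be admissible and $m_i=m_i(\theta)$. Then $\max_l|s_l-\bar s_l|=o_P(\delta)$, so $\|Z_\theta\|\le2\delta$ w.h.p. Moreover, the ratios*

$$
\frac{\hat m_1}{m_1},\qquad\frac{\hat m_2}{m_2},\qquad\frac{|Z_\theta f_j|^2}{m_2},\qquad\frac{f_j^TZ^TZ_\theta f_j}{m_2+\theta m_1}
$$

*tend to $1$ in probability, uniformly in $j$.*

### 2.4 A Gaussian comparison

We use Gordon's theorem [9] in the following form. Let $X_{ab}$ and $Y_{ab}$ be centered Gaussian processes with continuous paths on a product of compact sets. Suppose that $\mathbb EX_{ab}X_{a'b'}\ge\mathbb EY_{ab}Y_{a'b'}$ for all indices, with equality when $a=a'$. Then, for every continuous deterministic $\psi$,

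$$
\mathbb P(\forall a\ \exists b:X_{ab}\ge\psi_{ab})\ge\mathbb P(\forall a\ \exists b:Y_{ab}\ge\psi_{ab}).
$$

The theorem is stated in [9] for finite index sets and extends to compact ones by continuity.

Let $z_j^0,z_j\in\mathbb R^N$, $h_j\in\mathbb R^{k_j}$ and $A_j$ be normalized Gaussian, and let $Z'$ be a centered Gaussian $N\times p$ matrix, all independent. Fix $\lambda\ge0$ and $\omega>0$, and put

$$
\sigma_j=\sqrt{\lambda^2+|u_j|^2},\qquad\alpha_j=\tfrac12\big[\omega(\sigma_j+\lambda)+\omega^{-1}(\sigma_j-\lambda)\big].
$$

For $W\in\mathbb R^{N\times p}$ define

$$
\begin{aligned}
X(u,W)&=\langle Z',W\rangle+\sum_j(\lambda z_j^0+A_ju_j)^TWf_j,\\
Y(u,W)&=\langle Z',W\rangle+\sum_j\big(\sigma_jz_j^TWf_j+h_j^Tu_j\,|Wf_j|\big),\\
R(u,W)&=2\ell\sum_j\alpha_j|Wf_j| .
\end{aligned}
$$

**Lemma 2.4** *Let $u$ and $W$ range over compact sets, let $\psi$ be continuous and deterministic, and let $\tau\in\mathbb R$. Then*

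*(i) $\mathbb P(\forall u\ \exists W:X\ge\psi(u))\ge\mathbb P(\forall u\ \exists W:Y-R\ge\psi(u))-4/p$;*

*(ii) $\mathbb P(\forall W\ \exists u:X\le\tau)\ge\mathbb P(\forall W\ \exists u:Y+R\le\tau)-4/p$.*

**Proof.** Let $\beta_j=\frac12[\omega(\sigma_j+\lambda)-\omega^{-1}(\sigma_j-\lambda)]$, so that $|\beta_j|\le\alpha_j$. Use primes for values at a second index $(u',W')$. Then

$$
\alpha_j\alpha_j'-\beta_j\beta_j'=\sigma_j\sigma_j'-\lambda^2 .
$$

Take further independent normalized Gaussian scalars $\chi_j$. With $w_j=Wf_j$, set

$$
\tilde X=X+\sum_j\alpha_j\chi_j|w_j|,\qquad\tilde Y=Y+\sum_j\beta_j\chi_j|w_j| .
$$

A direct computation gives

$$
\mathbb E\tilde X\tilde X'-\mathbb E\tilde Y\tilde Y'=\frac1N\sum_j(\sigma_j\sigma_j'-\lambda^2-u_j^Tu_j')\,(|w_j||w_j'|-w_j^Tw_j').
$$

Both factors are nonnegative by the Cauchy–Schwarz inequality. The sum vanishes if $u=u'$ or $W=W'$.

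Outside an event of probability at most $2/p$ we have $\max_j|\chi_j|\le\ell$, and then $|\tilde X-X|\le R/2$ and $|\tilde Y-Y|\le R/2$. For (i), apply Gordon's theorem to $\tilde X,\tilde Y$ with threshold $\psi+R/2$. For (ii), apply it to $-\tilde X,-\tilde Y$ with the indices interchanged and threshold $-\tau+R/2$. $\square$

With $\omega=1$ this is essentially the block comparison of [5, 1], with a truncation in place of the factor $2^p$ in [1]. The parameter $\omega$ is the added ingredient. In Section 4, the choice $\omega=1$ would leave an error of order $\sqrt{\delta\log p/k}$, which can exceed the quantity $\delta$ that we need to resolve. The choice $\omega=\sqrt\delta$ avoids this.

## 3 Existence of solutions to the sampled system

The idea of this section is that the freedom inside the groups can be spent on cutting off all singular values above $\theta$. The price is an increase in variance by the factor $1+r(\theta)^2$.

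**Proposition 3.1** *Let $\theta$ be admissible, fix $a\in(0,1)$, and put $\bar r=(1+a)r(\theta)$. Then w.h.p. there is a point $u$ such that $b_j^Tu_j=0$ and $|u_j|\le\bar r\sqrt{k_j/k}$ for all $j$, and*

$$
\|M(u)\|_\gamma^2\le\tau^2:=\theta^2(1+\bar r^2)+a\delta .
$$

**Proof.** Put $\rho_j=\bar r\sqrt{k_j/k}$, $\ \sigma=\sqrt{1+\bar r^2}$ and $B=\sum_j(k_j/k)f_jf_j^T$.

*Step 1: reduction to one matrix.* Let $\mathcal U$ be the product of the spheres of radius $\rho_j$ in the subspaces $b_j^\perp$. Let $\mathcal W$ be the unit ball of the norm dual to $\|\cdot\|_\gamma$. By the minimax theorem on $\operatorname{conv}\mathcal U\times\mathcal W$, it suffices to show that w.h.p. each $W\in\mathcal W$ admits a $u\in\mathcal U$ with $\langle M(u),W\rangle\le\tau$.

We apply Lemma 2.4(ii) with $\lambda=0$, $\omega=1$ and $Z'=Z_0$. Then $X=\langle M(u),W\rangle$ and $\alpha_j=\rho_j$ on $\mathcal U$. Choose $u_j$ opposite to the projection of $h_j$ on $b_j^\perp$. This projection has length $(1+o_P(1))\sqrt{\kappa_j}$, uniformly in $j$. By comparing covariances,

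$$
Z_0+\sum_j\rho_jz_jf_j^T=Z(I+\bar r^2B)^{1/2}
$$

with $Z$ normalized Gaussian. Since $\ell=o(\sqrt{\kappa_j})$, we obtain for all $W$

$$
Y+R\le\langle Z(I+\bar r^2B)^{1/2},W\rangle-(1-o_P(1))\,\bar r\sqrt\kappa\sum_j\frac{k_j}k|Wf_j| .\tag{3.1}
$$

Let $\tilde M=Z(I+\bar r^2B)^{1/2}-\sigma Z_\theta B$. The subtracted term satisfies

$$
\langle\sigma Z_\theta B,W\rangle\le\sum_j\frac{k_j}k\,\sigma|Z_\theta f_j|\,|Wf_j| .
$$

With $r=r(\theta)$, definition (2.2) gives $m_2=\kappa r^2/(1+r^2)$. Therefore

$$
\frac{\sigma^2m_2}{\bar r^2\kappa}=1-\frac{1-(1+a)^{-2}}{1+r^2},\tag{3.2}
$$

which stays away from $1$ because $r$ is bounded. By Lemma 2.3 and (3.1), w.h.p.

$$
Y+R\le\langle\tilde M,W\rangle\le\|\tilde M\|_\gamma\quad\text{for all }W\in\mathcal W .
$$

*Step 2: the operator norm.* In the balanced case $B=I$, so $\tilde M=\sigma(Z-Z_\theta)$ and $\|\tilde M\|\le\sigma\theta\le\tau$.

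In the edge case $\delta=o(\sqrt c)$. The matrix $B_0=B-I$ has trace zero and, by Lemma 2.1(iii), bounded norm. W.h.p. $\|Z\|\le3$ and $\|Z_\theta\|\le2\delta$. Expanding the square root gives

$$
\tilde M=\sigma(Z-Z_\theta)+(\tfrac12\bar r^2Z-Z_\theta)B_0+O(\delta^2).
$$

Consequently

$$
\tilde M^T\tilde M=\sigma^2(Z-Z_\theta)^T(Z-Z_\theta)+HB_0+B_0H+O(\delta^2),
$$

where $H=(Z-Z_\theta)^T(\frac12\bar r^2Z-Z_\theta)$. This matrix is diagonal in the basis $(v_l)$ and has norm $O(\delta)$.

Fix $q\in(0,1/2)$, and let $\Pi$ be the projection on the span of $v_1,\dots,v_{\lceil qp\rceil}$. This subspace is uniformly distributed. For a uniform unit vector $v$, the variable $v^TB_0v$ has mean zero, and concentration on the sphere gives

$$
\mathbb P(|v^TB_0v|>x)\le2\exp(-c_0px^2)
$$

for a constant $c_0>0$. A union bound over a $1/4$-net with at most $9^{\lceil qp\rceil}$ points yields $\|\Pi B_0\Pi\|\le C\sqrt q$ w.h.p., with $C$ independent of $q$.

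By (A.1) in the appendix, $s_+-\bar s_l$ is at least a positive multiple of $\sqrt c$ for $l>qp$. Lemma 2.3 and $\delta=o(\sqrt c)$ therefore give a constant $c_q>0$ such that, w.h.p., $s_l^2\le\theta^2-c_q\sqrt c$ for these $l$.

Now take any unit vector $v$ and put $x=|v-\Pi v|$. Since $H$ commutes with $\Pi$,

$$
\begin{aligned}
|\tilde Mv|^2&\le\sigma^2\theta^2-c_q\sqrt c\,x^2+C\delta(\sqrt q+x)+O(\delta^2)\\
&\le\sigma^2\theta^2+C\delta\sqrt q+\frac{C^2\delta^2}{4c_q\sqrt c}+O(\delta^2).
\end{aligned}
$$

The last two terms are $o(\delta)$. Choosing $q$ with $C\sqrt q<a$ proves $\|\tilde M\|\le\tau$ w.h.p.

*Step 3: the constraint on the mean.* If $\gamma\ge1$, then $\|\cdot\|_\gamma=\|\cdot\|$ and the proof is finished.

Suppose that $p=o(N)$. The matrix $Z_\theta$ equals $Z$ times a matrix of norm at most one. Hence $|\tilde M^Te|\lesssim|Z^Te|$, and $\mathbb E|Z^Te|^2=c\to0$. Since $\tau\ge\epsilon$, we get $\|\tilde M\|_\gamma\le\tau$ w.h.p.

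Suppose finally that $k\ge\epsilon N$. Then the case is balanced and $\bar r\sqrt\kappa\asymp1$. Repeat Step 1 with $J\tilde M$ in place of $\tilde M$. The subtracted matrix now has columns $\sigma(JZ_\theta f_j+ee^TZf_j)$, and w.h.p. their lengths are at most $\sigma(|Z_\theta f_j|+\ell)$. As $\ell\to0$, the margin in (3.2) absorbs the change. Moreover $\|J\tilde M\|_\gamma\le\|\tilde M\|\le\tau$. $\square$

## 4 Stability of the optimal value and the optimal solutions

We now use $Z_\theta$ as a dual certificate. It gives a lower bound that holds for all relevant portfolios at once.

**Proposition 4.1** *Let $\theta$ be admissible, let $m_i=m_i(\theta)$, and fix $K>0$. There is a constant $C_K$ such that, for each fixed $a>0$, the following holds w.h.p. Every $u$ with $\|M(u)\|\le K$ satisfies $\max_j|u_j|\le C_K$ and*

$$
\|M(u)\|\ge\theta+\frac{m_2}{m_1}+\frac1{pm_1}\sum_j\Big[(m_2+\theta m_1)\eta d_j-\sqrt{\kappa_jm_2}\,|u_j|\Big]-a(\delta+\mathcal E),\tag{4.1}
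$$

*where $d_j=\sqrt{\eta^2+|u_j|^2}-\eta$ and $\mathcal E=\frac1p\sum_j|u_j|^2$.*

**Proof.** We have

$$
JA_ju_j=J(M(u)-Z_0)f_j^* .
$$

The numbers $\kappa_j$ stay away from $1$. So w.h.p. $\|Z_0\|\le3$ and the least singular values of all the $JA_j$ are bounded below by a positive constant. Together with $|f_j^*|\le1/\eta$, this gives the bound $C_K$.

By Lemma 2.1(iii), we may realize $Z_0$ as $Z'+\eta\sum_jz_j^0f_j^T$, where $Z'$ has independent centered Gaussian rows with covariance $(I-\eta^2\sum_jf_jf_j^T)/N$. Apply Lemma 2.4(i) with $\lambda=\eta$ and $\omega=\sqrt\delta$, on the sets

$$
\{u:\max_j|u_j|\le C_K\},\qquad\{W:\|W\|_*\le1,\ W^Te=0\}.
$$

On these sets $X=\langle M(u),W\rangle\le\|M(u)\|$. It is therefore enough to find, w.h.p., one $W$ for which $Y-R$ exceeds the right side of (4.1) for every $u$.

The matrix $Z=Z'+\eta\sum_jz_jf_j^T$ is normalized Gaussian. Take $W=JZ_\theta/(p\hat m_1)$. Then

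$$
p\hat m_1(Y-R)\ge\langle Z,JZ_\theta\rangle+\sum_jd_j\,z_j^TJZ_\theta f_j-\sum_j\big(|h_j||u_j|+2\ell\alpha_j\big)|Z_\theta f_j| .\tag{4.2}
$$

We estimate the three terms using Lemmas 2.2 and 2.3.

For the first term, $\langle Z,Z_\theta\rangle=p(\hat m_2+\theta\hat m_1)$. The correction $\langle Z,ee^TZ_\theta\rangle$ is nonnegative. By rotation invariance, its conditional mean given the singular values is $\langle Z,Z_\theta\rangle/N$. Since $N\delta\gtrsim k\to\infty$ and $m_2/m_1\asymp\delta$,

$$
\frac{\langle Z,JZ_\theta\rangle}{p\hat m_1}=\theta+\frac{m_2}{m_1}+o_P(\delta).
$$

For the second term, the vector $z_j-\eta Zf_j$ is uncorrelated with $Z$, and hence independent of it. Its covariance is $(1-\eta^2)I/N$. Thus w.h.p., for all $j$,

$$
|(z_j-\eta Zf_j)^TZ_\theta f_j|\le\ell|Z_\theta f_j|,\qquad|e^Tz_j|\le\ell .
$$

As $\ell\sqrt{m_2}=o(\kappa)$, it follows that, uniformly in $j$,

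$$
z_j^TJZ_\theta f_j=(1+o_P(1))\,\eta\,(m_2+\theta m_1).
$$

For the third term, $|h_j||Z_\theta f_j|=(1+o_P(1))\sqrt{\kappa_jm_2}$ uniformly in $j$. We also have

$$
\frac{\sqrt{\kappa_jm_2}}{m_1}\asymp\sqrt\delta,\qquad\frac{\ell\sqrt{m_2}}{m_1}=o(\sqrt\delta),\qquad d_j\le\frac{|u_j|^2}{2\eta},\qquad\alpha_j\lesssim\sqrt\delta+\frac{|u_j|^2}{\sqrt\delta}.
$$

Divide (4.2) by $p\hat m_1$ and use $\sqrt\delta\,|u_j|\le\delta+|u_j|^2$. The errors add up to $o_P(1)(\delta+\mathcal E)$, where the factor $o_P(1)$ does not depend on $u$. This proves (4.1). $\square$

At $\theta=\theta_*$ the two propositions match.

**Theorem 4.1** *Let Assumptions 2.1 and 2.2 hold, and let $r_*$ and $t_*$ be given by (2.1) and (2.2). Then*

*(i) $\vartheta(P_N)=t_*+o_P(r_*^2)$;*

*(ii) uniformly over $y\in S(P_N)$,*

$$
\frac1p\sum_j\Big(|u_j|-r_*\sqrt{k_j/k}\Big)^2=o_P(r_*^2),\qquad\mathcal E(y)=(1+o_P(1))\,r_*^2 ,
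$$

*where $|u_j|^2=(\Phi^{-1})_{jj}\big(\operatorname{Var}_P(g_j(y,\xi))-\Phi_{jj}\big)$.*

**Proof.** Write $\theta=\theta_*$, $r=r_*$, $\sigma=\sqrt{1+r^2}$ and $\rho_j=r\sqrt{k_j/k}$. By (2.1) and (2.2),

$$
\frac{m_2}{m_1}=\theta r^2,\qquad\frac{m_2+\theta m_1}{m_1}=\theta\sigma^2,\qquad\frac{\sqrt{\kappa_jm_2}}{m_1}=\theta\sigma\rho_j,\qquad\sqrt{t_*}=\theta\sigma .
$$

So (4.1) reads

$$
\|M(u)\|\ge\sqrt{t_*}\,(1+\Lambda)-a(\delta+\mathcal E),\qquad\Lambda:=\sigma-1+\frac1p\sum_j(\sigma\eta d_j-\rho_j|u_j|).
$$

With $\sigma_j=\eta+d_j$, consider

$$
D_j:=\sigma_j\sqrt{\eta^2+\rho_j^2}-\eta^2-\rho_j|u_j|=\frac{\eta^2(|u_j|-\rho_j)^2}{\sigma_j\sqrt{\eta^2+\rho_j^2}+\eta^2+\rho_j|u_j|}.
$$

For $|u_j|\le C_K$ this gives $D_j\gtrsim(|u_j|-\rho_j)^2$.

In the balanced case $\Lambda=\frac1p\sum_jD_j$ exactly. In the edge case $\delta\to0$, and

$$
D_j=\tfrac12\rho_j^2+\eta d_j-\rho_j|u_j|+O(\delta^2+\delta|u_j|^2),\qquad\sigma=1+\frac1{2p}\sum_j\rho_j^2+O(\delta^2).
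$$

Hence $\Lambda=\frac1p\sum_jD_j+o(\delta+\mathcal E)$ in both cases.

Let $\Delta(u)=\frac1p\sum_j(|u_j|-\rho_j)^2$. Then $\mathcal E\le2r^2+2\Delta(u)$ and $r^2\asymp\delta$. So there are constants $c_1,C>0$, independent of $a$, such that for each small $a$, w.h.p.

$$
\|M(u)\|_\gamma\ge\sqrt{t_*}+c_1\Delta(u)-Ca\delta\quad\text{whenever }\|M(u)\|\le K.\tag{4.3}
$$

On the other hand, Proposition 3.1 gives $\sqrt{\vartheta(P_N)}\le\sqrt{t_*}+Ca\delta$ w.h.p. This bound is $O(1)$, so $K$ can be chosen such that (4.3) applies to all optimal solutions.

Since $a$ is arbitrary, we obtain (i), together with $\Delta(u)=o_P(\delta)$ uniformly on $S(P_N)$. The last assertion follows from $|\sqrt{\mathcal E}-r|\le\sqrt{\Delta(u)}$. $\square$

**Remark 4.1** Example 5.1 of [17] excludes short sales. Suppose that the groups have equal size, all assets are independent and identically distributed, and $r_*^2\log p\to0$. Then Theorem 4.1 remains true with the additional constraint $y\ge0$.

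Indeed, (4.3) is unaffected. Here $b_j=0$ and

$$
y_j=\frac{\mathbf 1}{k+1}+\frac{V_ju_j}{\sqrt{k+1}},
$$

where $V_j$ has orthonormal columns. In Proposition 3.1, select the least-norm minimizer of $\|M(u)\|_\gamma$ over the product of balls. Each $u_j$ then has a rotation invariant law. So w.h.p. all entries of all the $V_ju_j$ are $O(r_*\sqrt{\log p/k})=o(k^{-1/2})$, which gives $y\ge0$.

## 5 Applications

### 5.1 The exponent 7/20

**Corollary 5.1** *Let Assumptions 2.1 and 2.2 hold, and let $k=o(\sqrt{pN})$. Put*

$$
C_0=\frac47\Big(\frac{15\pi}{8\sqrt2}\Big)^{2/5}=1.011\ldots
$$

*Then, uniformly over $y\in S(P_N)$,*

$$
\mathcal E(y)=(C_0+o_P(1))\,(1+\sqrt c)^{-6/5}\,\frac{k^{2/5}p^{3/10}}{N^{7/10}},
$$

$$
\vartheta(P_N)=(1+\sqrt c)^2\Big(1-\big(\tfrac52+o_P(1)\big)\mathcal E(y)\Big).
$$

**Proof.** By Lemma 2.2, $\delta=o(\sqrt c)$. By (A.1), the density of $x=(s-1)/\sqrt c$ is asymptotic to $\frac{2\sqrt2}{\pi\sqrt{s_+}}\sqrt{1-x}$ as $x\uparrow1$, uniformly in $c$. Since

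$$
\int_0^1(1-w)\sqrt w\,dw=\frac4{15},\qquad\int_0^1(1-w)^2\sqrt w\,dw=\frac{16}{105},
$$

we obtain

$$
m_1(\theta_*)\sim\frac{8\sqrt2}{15\pi}\,s_+^{-1/2}c^{-3/4}\delta^{5/2},\qquad m_2(\theta_*)\sim\frac47\,\delta\,m_1(\theta_*).
$$

Equation (2.1) gives $\kappa\sim s_+m_1(\theta_*)$, that is,

$$
\delta\sim\Big(\frac{15\pi}{8\sqrt2}\Big)^{2/5}s_+^{-1/5}\kappa^{2/5}c^{3/10}.
$$

Finally, $r_*^2=m_2/(\theta_*m_1)\sim4\delta/(7s_+)$, and

$$
t_*=(s_+-\delta)^2(1+r_*^2)=s_+^2\big(1-\tfrac52r_*^2+o(r_*^2)\big).
$$

Theorem 4.1 completes the proof. $\square$

**Example 5.1** Take $p$ independent groups with $p+1$ assets each. Throughout the range $p\ll N\le p^{13/3-\epsilon}$, the SAA solutions satisfy

$$
\sqrt{\mathcal E(y)}=\big(\sqrt{C_0}+o_P(1)\big)\,(p/N)^{7/20}.
$$

The slow rate thus persists beyond $N=p^4$, which is about the square of the total number of assets.

The loss in Corollary 5.1 is caused by the sampled matrix constraint. Minimizing the sample variance of each group separately is a least squares regression, for which

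$$
\mathbb E|u_j|^2=\Phi_{jj}(\Phi^{-1})_{jj}\,\frac{k_j}{N-k_j-2}\asymp\frac kN .
$$

The excess risk of SAA is larger by a factor of order $(\sqrt{pN}/k)^{3/5}$.

**Remark 5.1** Some upper bound on $N$ is necessary, because for a fixed distribution $P$ satisfying Assumption 2.1 the error is $O_P(N^{-1/2})$.

To see this, let $v$ be a leading right singular vector of $JZ_0$. Put $A=[A_1,\dots,A_p]$ and $\tilde u_j=(f_j^Tv)u_j$. W.h.p. $\|Z_0\|_\gamma=\|Z_0\|$, so an optimal $u$ satisfies

$$
|JZ_0v+JA\tilde u|^2\le\|Z_0\|^2\le|JZ_0v|^2+O_P(1/N).
$$

As $A^TJA\to I$ and $|A^TJZ_0v|=O_P(N^{-1/2})$, we get $|\tilde u|=O_P(N^{-1/2})$. The vector $v$ is uniformly distributed, so $1/|f_j^Tv|=O_P(1)$ and $|u|=O_P(N^{-1/2})$.

The value $N=k^2p^{7/3}$ is where $\delta$ falls to the spacing $\sqrt c\,p^{-2/3}$ of the largest singular values. We do not describe the transition beyond it.

### 5.2 Reversal of risk underestimation

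We compare the level $\vartheta(P_N)$ reported by SAA with the true average risk $1+\mathcal E(y)$ of its solution.

**Corollary 5.2** *Let Assumptions 2.1 and 2.2 hold, and put $\kappa_0=\int s(s-1)_+\,d\nu$.*

*(i) If $\limsup\kappa/\kappa_0<1$, then w.h.p. $\vartheta(P_N)>1+\mathcal E(y)$ for all $y\in S(P_N)$.*

*(ii) If $\liminf\kappa/\kappa_0>1$, then w.h.p. $\vartheta(P_N)<1+\mathcal E(y)$ for all $y\in S(P_N)$.*

*For $p=o(N)$, the critical value of $k$ is $N\kappa_0\sim\frac2{3\pi}\sqrt{pN}$.*

**Proof.** By Theorem 4.1,

$$
\vartheta(P_N)-1-\mathcal E(y)=(\theta_*^2-1)(1+r_*^2)+o_P(\delta).
$$

The function $\theta\mapsto\int s(s-\theta)_+\,d\nu$ is decreasing and $1$-Lipschitz. It equals $\kappa$ at $\theta_*$ and $\kappa_0\asymp\sqrt c$ at $1$. In both parts, therefore, $\theta_*-1$ has the sign of $\kappa_0-\kappa$, and

$$
|\theta_*-1|\ge|\kappa-\kappa_0|\gtrsim\sqrt c .
$$

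Hence $\delta\le\sqrt c+|\theta_*-1|\lesssim|\theta_*-1|$, and the error term is negligible. For $c\to0$, (A.1) gives

$$
\frac{\kappa_0}{\sqrt c}\to\frac2\pi\int_0^1x\sqrt{1-x^2}\,dx=\frac2{3\pi}.\qquad\square
$$

For large groups the formulas simplify. If $\theta_*\le s_-$ and $v_c$ denotes the variance of $\nu$, then (2.1) gives

$$
t_*=\frac{\kappa(1-\kappa)}{\kappa-v_c},\qquad1+r_*^2=\frac{\kappa(1-v_c)}{(1-\kappa)(\kappa-v_c)} .
$$

As $c\to0$ with $\kappa$ fixed, these tend to the single-portfolio factors $1-\kappa$ and $1/(1-\kappa)$.

### 5.3 Feasibility at a fixed risk level

In fixed dimension the Slater condition survives small perturbations of $P$ [17, Proposition 3.1]. The next result gives the margin that is needed when the dimensions are proportional to the sample size.

**Corollary 5.3** *Let Assumption 2.1 hold with $\Phi$ diagonal and $k_j=k$. Suppose that $p/N$ and $k/N$ converge to limits in $(0,1)$, and evaluate (2.1) and (2.2) at these limits. Put $t^\circ=T(\max\{1,\theta_*\})$. For fixed $t$ and $\gamma$, the following hold w.h.p.*

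*(i) $\Gamma_{P_N}(t)$ is empty if $t<t_*$ and nonempty if $t>t_*$.*

*(ii) $\Gamma_{P_N}(t)\cap\Gamma_P(t)$ is empty if $t<t^\circ$ and nonempty if $t>t^\circ$.*

*If $\theta_*\ge1$, then $t^\circ=t_*>1$. If $\theta_*<1$, then $t^\circ>\max\{1,t_*\}$.*

**Proof.** Assumption 2.2 holds for small $\epsilon$, and the thresholds are continuous in $(c,\kappa)$. Part (i) therefore follows from Theorem 4.1(i). The final assertions follow from $T(\theta)>\theta^2$ and

$$
(\log T)'(\theta)=\frac{2(\kappa-m_2-\theta m_1)}{\theta(\kappa-m_2)}>0\qquad(\theta>\theta_*).
$$

Part (ii). The value $\theta=\max\{1,\theta_*\}$ is admissible. Let $t>t^\circ$. For small $a$, Proposition 3.1 gives a point of $\Gamma_{P_N}(t)$ with $b_j^Tu_j=0$ and

$$
1+|u_j|^2\le\theta^2(1+\bar r^2)\le t .
$$

By Lemma 2.1(i), this point belongs to $\Gamma_P(t)$.

Now let $t<t^\circ$. By (i) we may assume $\theta_*<1$. Then $\theta=1$ and $t^\circ=1+r^2$, where $r=r(1)$. A point of $\Gamma_P(t)$ has $|u_j|\le r$ for all $j$. If it also lies in $\Gamma_{P_N}(t)$, then (4.1) gives, w.h.p.,

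$$
\sqrt t\ge\frac1p\sum_j\varphi(|u_j|)-Ca,\qquad\varphi(x):=\frac{(m_1+m_2)\sqrt{1+x^2}-\sqrt{\kappa m_2}\,x}{m_1}.
$$

The function $\varphi$ is convex. From $m_2=\kappa r^2/(1+r^2)$ we find

$$
\varphi(r)=\sqrt{1+r^2},\qquad\varphi'(r)=\frac{r(m_1+m_2-\kappa)}{m_1\sqrt{1+r^2}}\le0 .
$$

Thus $\varphi\ge\sqrt{t^\circ}$ on $[0,r]$. For small $a$ this contradicts $t<t^\circ$. $\square$

So the true system can satisfy the Slater condition while the sampled one is infeasible. When $\theta_*<1$, there is also an interval of levels on which both systems are feasible but have no portfolio in common.

Our proofs use the Gaussian sector structure, the separate budgets and the calibration of the risk limit to $\Phi$. We have not determined whether the same formulas hold for other return distributions or for one pooled budget.

## Appendix

**Proof of Lemma 2.1.** Parts (i) and (ii). On the hyperplane $\mathbf 1^Ty_j=1$ we have $g_j=\zeta_j+y_j^T\xi_j'$. So $y_j^*$ minimizes the variance of $y_j^T\xi_j'$ there. Choose a matrix $V_j$ whose columns form a basis of $\mathbf 1^\perp$, with $V_j^T\operatorname{Cov}(\xi_j')V_j=I$.

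By optimality of $y_j^*$, the vector $V_j^T\xi_j'$ is uncorrelated with $y_j^{*T}\xi_j'$. Hence $g(y^*,\xi),V_1^T\xi_1',\dots,V_p^T\xi_p'$ are independent, and $V_j^T\xi_j'\sim\mathcal N(b_j,I)$ for some $b_j$.

Let $D=\operatorname{diag}(\Phi^{-1})$, and let $f_j$ be the columns of $\Phi^{-1/2}D^{-1/2}$. These are unit vectors. Write $y_j=y_j^*+D_{jj}^{-1/2}V_ju_j$. Then

$$
\Phi^{-1/2}(g(y,\xi)-\mu)=\Phi^{-1/2}(g(y^*,\xi)-\mu)+\sum_j(u_j^TV_j^T\xi_j')f_j .
$$

This proves (i). The matrix whose rows are the $N$ samples of this vector, divided by $\sqrt N$, is $M(u)$. The sample mean is $M(u)^Te$ and the sample second moment is $M(u)^TM(u)$, which proves (ii).

Part (iii). The Cauchy–Schwarz inequality gives $\Phi_{jj}D_{jj}\ge1$. Therefore

$$
\Phi^{-1}\preceq\eta^{-2}(\operatorname{diag}\Phi)^{-1}\preceq\eta^{-2}D .
$$

So the Gram matrix $D^{-1/2}\Phi^{-1}D^{-1/2}$ of the $f_j$ has norm at most $\eta^{-2}$. The dual basis consists of the columns of $\Phi^{1/2}D^{1/2}$. Their squared lengths are $\Phi_{jj}D_{jj}$, which is at most $\eta^{-2}$ by the first inequality. If $\Phi$ is diagonal, then $\Phi^{-1/2}D^{-1/2}=I$. $\square$

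**Proof of Lemma 2.2.** Under $\nu$, the variable $x=(s-1)/\sqrt c$ has density

$$
\frac{\sqrt{(s+s_+)(s+s_-)}}{\pi s}\,\sqrt{1-x^2},\qquad-1\le x\le1 .\tag{A.1}
$$

The first factor is $\asymp1$ because $c\le1-\epsilon$. So $\nu([s_+-d,s_+])\asymp\min\{1,d/\sqrt c\}^{3/2}$ for $d>0$. Applying this at $d$ and at $d/2$ gives

$$
m_i(s_+-d)\asymp d^i\min\{1,d/\sqrt c\}^{3/2}.\tag{A.2}
$$

Since $\int s^2d\nu=1$ and $\int s\,d\nu\le1$, equation (2.1) implies $\kappa\ge1-\theta_*$. Thus $\theta_*\ge\epsilon$. It also implies

$$
\theta_*m_1(\theta_*)\le\kappa\le s_+m_1(\theta_*),
$$

which with (A.2) proves the first relation in (2.3).

Next, $\kappa/\sqrt c=k/\sqrt{pN}\ge p^{-5/3+\epsilon/2}$ by Assumption 2.2(a). The first relation gives $\kappa/\sqrt c\lesssim(\delta/\sqrt c)^{5/2}$, and the second relation follows. The third is a consequence of the first two.

For admissible $\theta$, (A.2) gives $m_1\asymp\kappa$ and $m_2\asymp\kappa\delta$. Moreover,

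$$
\kappa\ge\kappa-m_2(\theta)\ge\kappa-m_2(\theta_*)=\theta_*m_1(\theta_*)\gtrsim\kappa .
$$

Hence $r(\theta)^2\asymp\delta$. $\square$

**Proof of Lemma 2.3.** We use the eigenvalue rigidity theorem [4, Theorem 2.10]. In our normalization it implies the following. If $p\le(1-\epsilon)N$ and $N\le p^{1/\epsilon}$, then for every fixed $\epsilon'>0$, w.h.p.

$$
\max_l|s_l^2-\bar s_l^2|\le\sqrt c\,p^{-2/3+\epsilon'} .
$$

Take $\epsilon'=\epsilon/10$. Since $\bar s_l\ge s_-\gtrsim1$, (2.3) gives $\max_l|s_l-\bar s_l|=o_P(\delta)$.

W.h.p. only indices with $\bar s_l\ge s_+-2\delta$ contribute to $\hat m_i$, and there are $O(p\kappa/\delta)$ of them. Replacing $s_l$ by $\bar s_l$ changes each term by $o_P(\delta^i)$. It therefore changes $\hat m_i$ by $o_P(\kappa\delta^{i-1})=o_P(m_i)$. By monotonicity, the resulting sum over quantiles differs from $m_i$ by at most $\delta^i/p$. This is $o(m_i)$ by (2.3), so $\hat m_i/m_i\to1$ in probability.

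The matrix $(v_1,\dots,v_p)$ may be taken Haar distributed and independent of the singular values. The two remaining numerators have the form $\sum_l\lambda_l(v_l^Tf_j)^2$, with $\lambda_l=(s_l-\theta)_+^2$ or $\lambda_l=s_l(s_l-\theta)_+$. Given the singular values, such a sum is distributed as

$$
\frac{\sum_l\lambda_lG_l^2}{\sum_lG_l^2},
$$

where the $G_l$ are independent standard normal variables. For either choice of weights, w.h.p.

$$
\frac{\sum_l\lambda_l}{\max_l\lambda_l}\gtrsim\frac{p\kappa}\delta\gtrsim p^{3\epsilon/10}.
$$

By Bernstein's inequality, a relative deviation of fixed size from $\frac1p\sum_l\lambda_l$ then has conditional probability at most $4\exp(-c_0p^{3\epsilon/10})$, for some $c_0>0$ depending on that size. A union bound over $j$ finishes the proof. $\square$
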